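# Five contexts are necessary and sufficient for the distributional learning of squares

Claude

*Autonomous unpublished manuscript*

**Abstract** The distributional learner of Clark and Yoshinaka for parallel multiple context-free grammars names each nonterminal by at most $s$ contexts. It was designed to reach non-semilinear languages, of which $\{a^{n^2}\mid n>0\}$ is a standard example. We ask whether it learns this language. We show that its other parameters can be chosen so that it does if and only if $s\ge5$, and that the same holds for $\{a^{f(n)}\mid n\ge 0\}$ for every quadratic polynomial $f$. The lower bound covers all grammars, whatever their dimension, rank and degree of copying. The upper bound uses Wu's recent theorem on Büchi's five squares problem. Some such input is unavoidable: we prove, independently of that theorem, that learnability of the squares in dimension two is equivalent to a positive answer to Büchi's problem. Finally, the non-squares have a grammar of dimension two but are not learned for any values of the parameters.

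**Keywords** Grammatical inference · Finite context property · Semilinearity · Büchi's problem

## 1 Introduction and motivation

Clark and Yoshinaka (2014) extended distributional learning to parallel multiple context-free grammars (PMCFGs), whose rules may copy strings. Their algorithm $\mathcal A(p,q,r,s)$ uses positive data and membership queries. It learns the class $\mathbb L(p,q,r,s)$ of languages with a grammar of dimension $p$, rank $q$ and copying degree $r$ in which every nonterminal is picked out by at most $s$ contexts. This last requirement is the finite context property.

The first two non-semilinear languages that they mention are the powers of two and the squares,
$$L_{\rm sq}=\{a^{n^2}\mid n>0\}.$$
They give a grammar for each, and observe that one context suffices for the powers of two. They do not say whether the squares belong to any of the learnable classes. That is the question we consider here.

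The answer is that the squares need exactly five contexts, as does the set of values of any other quadratic polynomial (Theorem 2). The sufficiency of five follows quickly from a recent theorem of number theory, once the connection has been noticed. Most of the work lies in the necessity. A learner is free to choose its own grammar, so we must exclude grammars with any number of components and any amount of copying. The same analysis shows that any proof that the squares are learned in dimension two solves Büchi's problem (Theorem 3).

Sect. 2 explains the connection and Sect. 3 gives definitions. We describe the argument informally in Sect. 4 and prove the main results in Sect. 5. In Sect. 6 we discuss earlier work and give a PMCFG language that no number of contexts can reach (Theorem 4).

## 2 Language theory and number theory

### 2.1 The squares

**Example 1** The grammar $G_2$ of Clark and Yoshinaka (2014, Example 7) generates $L_{\rm sq}$ with the rules
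$$S(x_1x_2a):-A(x_1,x_2);\qquad A(x_1x_2a,\,x_2aa):-A(x_1,x_2);\qquad A(\lambda,\lambda):-.$$
The nonterminal $A$ derives the pairs $(a^{n^2},a^{2n})$ with $n\ge0$. For every $t\ge1$ the context $x_1x_2^ta^{t^2}$ accepts all these pairs. It accepts an arbitrary pair $(a^i,a^j)$ just when $t^2+jt+i$ is a square. So these contexts test whether a monic quadratic polynomial is a square by testing its values.

### 2.2 Büchi's problem

A *Büchi sequence* of length $J$ is a sequence $F(1),\dots,F(J)$ of squares, where $F\in\mathbb Z[t]$ is monic of degree two. It is *trivial* if $F$ is the square of a polynomial. The sequence $6^2,23^2,32^2,39^2$ is nontrivial.

*Büchi's problem* asks whether all sufficiently long Büchi sequences are trivial. It arose from Hilbert's tenth problem (Lipshitz 1990) and remained open for decades. Vojta (2000) obtained a positive answer from the Bombieri–Lang conjecture. The following unconditional result appears in a recent preprint, which also reports a formal verification.

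**Theorem 1** (Wu 2026) *Let $h=2^{2^{2^{216}}}$. Every term of a nontrivial Büchi sequence of length five is less than $h^2$.*

We use this theorem only in Sect. 5.1. Our negative results and Theorem 3 do not depend on it.

### 2.3 Case-stacking

Other quadratic polynomials arise from linguistic examples.

**Example 2** Clark and Yoshinaka model suffix-stacking in Old Georgian by the language $\{n\,ng\,ng^2\cdots ng^k\,v\mid k\ge0\}$, for which one context per nonterminal suffices. If we identify the three letters, we obtain $\{a^{(k^2+3k+4)/2}\mid k\ge0\}$. By Theorem 2, this language needs five.

## 3 Preliminaries

### 3.1 Grammars over one letter

We identify $a^n$ with $n\in\mathbb N=\{0,1,\dots\}$. A tuple of $d$ words is then a vector $\mathbf x\in\mathbb N^d$, and $|\mathbf x|$ is the sum of its entries. A *context* becomes an affine form
$$\ell(\mathbf x)=c_1x_1+\dots+c_dx_d+c_0$$
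with integers $c_1,\dots,c_d\ge1$ and $c_0\ge0$. It is *$r$-copying* if $c_1,\dots,c_d\le r$. Note that $\ell(\mathbf x)\ge|\mathbf x|$.

A rule of a PMCFG has the form
$$A_0(\rho(\mathbf x_1,\dots,\mathbf x_k)):-A_1(\mathbf x_1),\dots,A_k(\mathbf x_k),\tag{1}$$
where $k\ge 0$ and $\rho$ is an affine map with coefficients in $\mathbb N$. As in Clark and Yoshinaka (2014), rules are non-deleting, so every variable occurs in $\rho$. The parameters $p,q,r$ bound the dimension of a nonterminal, the number $k$, and the number of occurrences of a variable on the left-hand side. We write $\mathcal L(G,A)$ for the set of tuples derived from $A$.

Given a language $L\subseteq\mathbb N$ and a set $C$ of contexts in $d$ variables, put
$$C^\dagger=\{\mathbf x\in\mathbb N^d\mid \ell(\mathbf x)\in L\text{ for all }\ell\in C\}.$$
A grammar $G$ for $L$ has the *$(r,s)$-finite context property* (FCP) if each $\mathcal L(G,A)$ equals $C_A^\dagger$ for a nonempty set $C_A$ of at most $s$ contexts, all $r$-copying. Clark and Yoshinaka (2014, Theorem 3) prove that $\mathcal A(p,q,r,s)$ identifies every language of $\mathbb L(p,q,r,s)$ in the limit.

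The algorithm might also succeed outside that class. For lower bounds we therefore use a weaker property, modelled on the very weak FCP of Kanazawa and Yoshinaka (2017).

**Definition 1** An *$s$-certificate* for a grammar $G$ generating $L$ assigns to each nonterminal $A$ a nonempty set $C_A$ of at most $s$ contexts, such that $C_S=\{x_1\}$ and every rule (1) satisfies
$$\rho(C_{A_1}^\dagger,\dots,C_{A_k}^\dagger)\subseteq C_{A_0}^\dagger.\tag{2}$$

By induction on derivations, a certificate satisfies $\mathcal L(G,A)\subseteq C_A^\dagger$.

**Lemma 1** *Suppose that, on some presentation of an infinite language $L\subseteq\mathbb N$, $\mathcal A(p,q,r,s)$ converges to a grammar for $L$. Then that grammar has dimension at most $p$ and has an $s$-certificate.*

*Proof* Its nonterminals are indexed by sets of at most $s$ contexts, and its start symbol by $\{x_1\}$. The algorithm keeps a rule only if (2) holds for all arguments that are tuples of substrings extracted from the data. Every tuple of dimension at most $p$ is eventually extracted, so a rule that is kept forever satisfies (2). □

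### 3.2 Quadratic languages

Let $f\in\mathbb Q[t]$ have degree two, with $f(\mathbb N)\subseteq\mathbb N$, and let $L_f=f(\mathbb N)$. Completing the square gives integers $\kappa,\alpha\ge1$ and $\beta,\delta$ with
$$\kappa f(n)+\delta=(\alpha n+\beta)^2.$$
For a context $\ell$ write $\hat\ell=\kappa\ell+\delta$. Then
$$\ell(\mathbf x)\in L_f\iff \hat\ell(\mathbf x)=v^2\text{ for some }v\in\beta+\alpha\mathbb N.\tag{3}$$
When $|\mathbf x|$ is large, this $v$ is the positive square root. For $L_{\rm sq}$ we take $f(n)=(n+1)^2$, so that $\hat\ell=\ell$.

### 3.3 Results from number theory

A number is called a square if it is the square of a rational number. We use the prime number theorem for arithmetic progressions and the following facts.

**(N1)** (Pell equations.) If $D$ is a positive rational non-square and $M\ge1$, then $\xi^2-D\eta^2=1$ has infinitely many solutions in positive integers with $\xi\equiv1$ and $\eta\equiv0\pmod M$. If $g\in\mathbb Q[t]$ has degree two and is not a square in $\mathbb Q[t]$, then $g(n)$ is a square for only $O(\log N)$ integers $n$ with $|n|\le N$.

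**(N2)** (Fermat, Euler.) An arithmetic progression of four squares is constant.

**(N3)** (Siegel 1926; Faltings 1983.) Let $g\in\mathbb Q[t]$ have $k$ complex roots of odd multiplicity. If $k\ge3$, then $g$ takes square values at only finitely many integers. If $k\ge5$, it does so at only finitely many rationals.

**(N4)** (Hilbert irreducibility with approximation; Ekedahl 1990; Serre 1992, Sect. 3.5.) Let $X$ be a variety that is birational over $\mathbb Q$ to an affine space, and let $\mathbf v^0$ be a smooth rational point. Let $g$ be a regular function that is not a square in $\mathbb Q(X)$. Then $g$ takes non-square values at rational points arbitrarily close to $\mathbf v^0$, simultaneously in the real topology and at any finite set of primes.

**(N5)** (Bombieri and Pila 1989; Pila 1995.) An irreducible curve of degree $k$ in affine $m$-space has $O(B^{1/k+\varepsilon})$ integer points with coordinates bounded by $B$. The constant depends only on $k$, $m$ and $\varepsilon>0$.

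## 4 Intuition

Suppose that a nonterminal is named by a set $C$ of contexts. Every context in which the grammar uses that nonterminal must accept all of $C^\dagger$, including tuples that the grammar never derives. So a large set $C^\dagger$ can be used in only a few ways.

Over the squares, one way is always available. If $\ell$ accepts a tuple, then so do $4\ell$, $9\ell$ and so on. But rescaling produces almost no squares of primes. We therefore count the squares of primes that a grammar can generate. It needs about $\sqrt N/\log N$ of them below $N$.

We show that a set defined by four contexts splits, in essence, into two parts. The first has too few tuples to matter. On the second, every usable context amounts to a rescaling of one of finitely many.

The only configuration that could escape this splitting is a parabola like that of Example 1, cut out by $C$ with finitely many exceptions. Pell's equation shows that four contexts always leave infinitely many exceptions.

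## 5 The number of contexts

Throughout this section $L=L_f$.

### 5.1 Five contexts suffice

**Lemma 2** *$L_f\in\mathbb L(2,1,r,5)$ for some $r$.*

*Proof* Let $A$ derive the pairs $(n^2,2n)$ as in Example 1. Choose $n_0\in\mathbb N$ with $\beta_0=\alpha n_0+\beta>0$. Add the rules $S(f(j)):-$ for $j<n_0$, and
$$S\bigl(\alpha^2\kappa\,x_1+\alpha(\alpha j+\beta)\,x_2+f(j)\bigr):-A(x_1,x_2)\qquad(n_0\le j<n_0+\kappa).$$
The last rule produces the numbers $f(j+\kappa n)$, so the grammar generates $L_f$.

Let $H\ge h^2$ be a multiple of $60\alpha\kappa$. For $t=1,\dots,5$ take the context
$$\ell_t=\frac{\beta_0^2H^2}{\kappa t^2}\,x_1+\frac{\beta_0^2H}{\kappa t}\,x_2+f(n_0).$$
It satisfies
$$\hat\ell_t=(\beta_0/t)^2\,F(t),\qquad F(t)=t^2+Hx_2t+H^2x_1.$$
At $(n^2,2n)$ this is the square of $\beta_0(1+Hn/t)\in\beta+\alpha\mathbb N$. So all five contexts accept every pair derived from $A$.

Conversely, suppose that they accept $(x_1,x_2)\neq(0,0)$. Then $F(1),\dots,F(5)$ is a Büchi sequence with $F(5)>h^2$. It is trivial by Theorem 1. Hence $x_2^2=4x_1$, and the pair is derived from $A$. □

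For the squares we may even take $r=5$. Use the rules $S(j^2):-$ for $1\le j\le h$, together with
$$S(x_1+x_2+(h+1)^2):-A(x_1,x_2);\quad A(x_1+x_2+2h+1,\,x_2+2):-A(x_1,x_2);\quad A(0,0):-.$$
Now $A$ derives the pairs $(n^2-h^2,2n-2h)$ with $n\ge h$. By Theorem 1, the contexts $x_1+tx_2+(h+t)^2$ for $t=1,\dots,5$ accept exactly these pairs. Thus $L_{\rm sq}\in\mathbb L(2,1,5,5)$.

### 5.2 Polynomials that pass for squares

Let $T$ be a finite set of positive integers and let $M\ge1$. Let $\mathcal F(T,M)$ be the set of polynomials $F=t^2+bt+c$ such that $b,c\in M\mathbb N$, the roots of $F$ are distinct, and $F(t)$ is a square for every $t\in T$. Let $\mathcal F^*(T,M)$ be the subset in which $\sqrt{F(t)}\in t+M\mathbb N$ for every $t\in T$.

The next lemma extends to arbitrary arguments the families that Hensley and Vidaux found for four consecutive arguments (Vidaux 2011).

**Lemma 3** *If $|T|\le4$, then $\mathcal F^*(T,M)$ is infinite.*

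*Proof* Enlarging $T$, we may assume that it has four elements $t_1,\dots,t_4$. For $n\in M\mathbb N$ put $z_i=n+t_i$, and write
$$\prod_i(z-z_i)=z^4-e_1z^3+e_2z^2-e_3z+e_4.$$
There are arbitrarily large such $n$ for which $e_4$ is not a square: take a prime dividing neither $M$ nor any difference of the $t_i$, and make it divide $z_1$ exactly once.

Put $k_i=e_3/2-e_4/z_i$. Since $z_i$ is a root of the quartic,
$$k_i^2=e_3^2/4-e_4(z_i^2-e_1z_i+e_2).$$
By (N1) there are infinitely many positive solutions of $\xi^2-e_4\eta^2=1$ with $\xi\equiv1$ and $\eta\equiv0\pmod{2M}$. For each of them put $v_i=\xi z_i+\eta k_i$. Expanding gives $v_i^2=F(t_i)$, where, with $z=n+t$,
$$F(t)=z^2+\xi\eta\,(e_3z-2e_4)+\eta^2\,(e_1e_4z+e_3^2/4-e_2e_4).$$
We have $F\equiv t^2$ and $v_i\equiv t_i\pmod M$.

As $n\to\infty$,
$$e_3n-2e_4\sim2n^4,\qquad e_1e_4n+e_3^2/4-e_2e_4\sim2n^6,\qquad k_i\sim n^3.$$
Fix $n$ so large that these are all positive. Then $F$ has positive coefficients and $v_i>t_i$. If $F$ were a square, we would have $v_1-v_2=t_1-t_2$. But
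$$v_1-v_2=(t_1-t_2)(\xi+\eta z_3z_4).$$
So $F\in\mathcal F^*(T,M)$. Since $v_1$ is unbounded, we obtain infinitely many polynomials. □

**Lemma 4** *If Büchi's problem has a negative answer, then every $\mathcal F(T,M)$ is infinite.*

*Proof* Two squares cannot differ by $2$ modulo $4$, so the polynomial of a Büchi sequence of length at least three has an even linear coefficient. A nontrivial sequence thus consists of numbers $k^2+\Delta$, with $\Delta\ne0$ and $k$ running through consecutive integers. Discarding at most half of a run and changing signs, we obtain arbitrarily long runs with $k\ge0$.

Take a run of length at least $M^2$. Adding $\Delta$ to a square modulo $M^2$ gives a square modulo $M^2$, so every multiple of $\Delta$ is a square modulo $M^2$. This forces $M\mid\Delta$. Indeed, suppose that a prime power $\pi^e$ divides $M$ but not $\Delta$. Then one of $\Delta$ and $\pi\Delta$ has odd $\pi$-adic valuation at most $e$, and is not a square modulo $\pi^{2e}$.

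A long enough run contains $n,\dots,n+\max T$ for some multiple $n$ of $M$. Then $(t+n)^2+\Delta\in\mathcal F(T,M)$. A fixed $\Delta\neq0$ is a difference of two integer squares in only finitely many ways, so infinitely many values of $\Delta$ occur. □

### 5.3 Sparse sets and rigid sets

Fix a finite nonempty set $C$ of contexts in $d$ variables, and put $Y=C^\dagger$. A context $\ell$ is *valid* if $\ell(Y)\subseteq L$. We put no bound on its degree of copying. Two elements of $Y$ are *equivalent* if every valid context takes the same value on both.

**Definition 2** A set $Z\subseteq Y$ is

- *sparse* if, for some $\theta<1/2$, it has $O(N^\theta)$ elements with $|\mathbf y|\le N$;
- *rigid* if there are an integer $E\ge1$ and a finite set $\Phi$ of valid contexts such that, for every $\mathbf y\in Z$ and every valid $\ell$, some $\ell'\in\Phi$ satisfies $E\hat\ell(\mathbf y)\in\hat\ell'(\mathbf y)\mathbb Z$;
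- *tame* if it is the union of a sparse set and a rigid set.

Each property is preserved by finite unions.

A *slice* is a subset of $\mathbb N^d$ obtained by fixing the values of some coordinates. The other coordinates are *free*, and their number is its dimension. Consider the $|C|\times d$ matrix of linear coefficients of $C$. A slice is *independent* if the columns of its free coordinates are linearly independent. Its dimension is then at most $|C|$.

**Lemma 5** *There are finitely many independent slices such that every element of $Y$ is equivalent to an element of $Y$ on one of them.*

*Proof* For each dependent set $I$ of columns, fix a nonzero integer vector $\mathbf z_I$ in the kernel of the matrix, supported on $I$. Let $H$ exceed three times the absolute value of every entry of these vectors.

Let $\mathbf y$ be lexicographically least in its equivalence class, and let $I=\{j\mid y_j\ge H\}$. Suppose that $I$ is dependent. Then $\mathbf y+k\mathbf z_I\in Y$ for $|k|\le3$. For any valid $\ell$, the values of $\hat\ell$ at these points are squares in arithmetic progression, so they are equal by (N2). Hence both $\mathbf y\pm\mathbf z_I$ are equivalent to $\mathbf y$, contradicting minimality. So $I$ is independent, and all other coordinates are less than $H$. □

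**Lemma 6** *Let $(C_A)$ be a certificate for a grammar generating $L$. Then for some nonterminal $A$ and some slice $\Omega$ independent for $C_A$, the set $C_A^\dagger\cap\Omega$ is not tame.*

*Proof* Put $Y_A=C_A^\dagger$ and $g=\gcd(\alpha,\beta)$. Call $m\in L$ a *prime word* if $\kappa m+\delta=(g\pi)^2$ with $\pi$ prime. The number of prime words up to $N$ is at least a positive constant times $\sqrt N/\log N$ for large $N$.

Suppose that the lemma fails. By Lemma 5, every element of $Y_A$ is equivalent to an element of $Z_A\cup R_A$, where $Z_A$ is sparse and $R_A$ is rigid.

Suppose that two valid contexts take $\mathbf y\in R_A$ to different prime words and correspond to the same $\ell'\in\Phi$ in Definition 2. Then $\hat\ell'(\mathbf y)$ divides $Eg^2$, so $|\mathbf y|$ is bounded. Move these finitely many points to $Z_A$, and call an element of $Y_A$ *low* if it is equivalent to an element of $Z_A$. There is now a constant $K$ such that valid contexts take any element that is not low to at most $K$ prime words.

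We need two observations about a derivation of a word $m$. First, at any node $A(\mathbf y)$, the rest of the tree defines a context $\ell$ with $\ell(\mathbf y)=m$. By (2), this context is valid for $Y_A$.

Second, if rule (1) is used at that node, then $Y_{A_i}$ is infinite for at most one $i\geq1$. Otherwise, fix all arguments but two that range over infinite sets. Then $\hat\ell\circ\rho$ is a sum of two unbounded integer functions of separate arguments, and is always a square. Two different values of the second function give infinitely many pairs of integer squares with the same nonzero difference, which is impossible.

Now take a derivation of a prime word $m\le N$. If the root is low, then $m\in Z_S$, because the context $x_1$ is valid. Otherwise some node $A(\mathbf y)$ is not low, while all its children $A_i(\mathbf y_i)$ are low. Replace each $\mathbf y_i$ in turn by an equivalent $\mathbf y_i'\in Z_{A_i}$.

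For any valid $\ell$, the function $\ell\circ\rho$ is a valid context in its $i$th argument when the others are fixed in their sets $Y_{A_j}$. So $\rho(\mathbf y_1',\dots,\mathbf y_k')$ is equivalent to $\mathbf y$, and each $|\mathbf y_i'|\le N$.

By the second observation, there are $O(N^\theta)$ choices of the rule and the $\mathbf y_i'$, with $\theta<1/2$. Each choice accounts for at most $K$ prime words. The grammar therefore generates only $O(N^\theta)$ prime words up to $N$, a contradiction. □

### 5.4 Lines and planes

We return to a single set $Y=C^\dagger$. We write $\phi^\circ$ for the linear part of an affine form $\phi$.

**Lemma 7** *The intersection of $Y$ with any line is tame.*

*Proof* We may assume that the intersection is infinite. The line then has a nonzero direction $\mathbf z\in\mathbb N^d$, and $\hat\ell^\circ(\mathbf z)$ is a positive integer for every context $\ell$. Fix $\ell_1\in C$. On the line, every valid $\ell$ satisfies $\hat\ell=b\hat\ell_1+c$ for some constant $c$, where $b=\hat\ell^\circ(\mathbf z)/\hat\ell_1^\circ(\mathbf z)$.

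If $c=0$ for all valid $\ell$, the intersection is rigid, with $E=\hat\ell_1^\circ(\mathbf z)$. Otherwise, for some $b,c\ne0$, each of its points gives a different integer $v=\sqrt{\hat\ell_1}$ for which $bv^2+c$ is a square. It is then sparse by (N1). □

**Lemma 8** *Let $\Omega$ be a slice of dimension two such that $Y\cap\Omega$ is not tame. Then $\mathcal F^*(T,M)$ is finite for some $M$ and some $T$ with $|T|\le|C|$. If $L=L_{\rm sq}$, then $\mathcal F(T,M)$ is finite too.*

*Proof* Identify $\Omega$ with $\mathbb N^2$ and write $Y'=Y\cap\Omega$. By a *valid form* we mean the restriction of $\hat\ell$ to $\Omega$ for a valid $\ell$. There are infinitely many pairwise non-proportional valid forms, since otherwise $Y'$ would be rigid. By Lemma 7, $Y'$ is not covered by finitely many lines.

*Step 1: forms in general position.* A two-dimensional vector space of affine forms contains at most four pairwise non-proportional valid forms. For suppose that it contained $\phi_1,\dots,\phi_5$. Write $\phi_i=b_i\phi_2+c_i\phi_1$ for $i=3,4,5$. At a point of $Y'$ with $\phi_1\ne0$ we have $\phi_2/\phi_1=u^2$ with $u$ rational, and $\prod_{i=3}^5(b_iu^2+c_i)$ is a square. This polynomial has six simple roots. By (N3) only finitely many $u$ occur, so $Y'$ is covered by finitely many lines, a contradiction.

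We can therefore choose valid forms $\phi_1,\dots,\phi_7$, one at a time, so that any three of $1,\phi_1,\dots,\phi_7$ are linearly independent. Let $V$ be the surface of points $\mathbf v$ in affine $7$-space such that $v_i^2=\phi_i(\mathbf x)$ for some $\mathbf x$ and all $i$. The point $\mathbf x$ is an affine function of $v_1^2$ and $v_2^2$, and $V$ is defined by five quadratic equations. Taking nonnegative square roots gives an injection $\mathbf y\mapsto\mathbf v(\mathbf y)$ from $Y'$ to the integer points of $V$.

*Step 2: most points lie on lines of $V$.* Consider the points $\mathbf y\in Y'$ with $B^2\le|\mathbf y|\le4B^2$, and write $\mathbf y=R^2(\tau,1-\tau)$. Then
$$\mathbf v(\mathbf y)=R\,\boldsymbol\gamma(\tau)+O(1/B),\qquad \gamma_i(\tau)=\sqrt{\phi_i^\circ(\tau,1-\tau)}.$$
The map $\boldsymbol\gamma$ is smooth on $[0,1]$, because the linear coefficients are positive.

Cut $[0,1]$ into $O(B^{2/5})$ intervals of length at most $\omega=B^{-2/5}$. On the interval starting at $\tau_0$, Taylor's formula gives
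$$\mathbf v(\mathbf y)=\sum_{j=0}^4 \frac{R(\tau-\tau_0)^j}{j!}\,\boldsymbol\gamma^{(j)}(\tau_0)+O(1/B).$$
Expand the determinant of seven such vectors by multilinearity. A nonzero term uses each $\boldsymbol\gamma^{(j)}(\tau_0)$ at most once, so the determinant is
$$O\Bigl(B^{-2}\prod_{j=0}^4B\omega^j\Bigr)=O(1/B).$$
It is an integer, so it vanishes for large $B$. The points belonging to one interval therefore lie in a hyperplane $\sum c_iv_i=0$.

The functions $\sqrt{\phi_i}$ are linearly independent, so the product of the expressions $\sum\pm c_i\sqrt{\phi_i}$ over all signs is a nonzero polynomial in $\mathbf x$. Hence the hyperplane meets $V$ in dimension at most one. By Bézout's inequality, the components of the intersection have total degree at most $32$.

By (N5), components that are not lines contribute $O(B^{1/2+\varepsilon})$ points, uniformly in the hyperplane. A line not defined over $\mathbb Q$ contributes at most one. Summing over the intervals, and then over $B=1,2,4,\dots$, leaves $O(N^{9/20+\varepsilon})$ points with $|\mathbf y|\le N$. So outside a sparse subset of $Y'$, the point $\mathbf v(\mathbf y)$ lies on a rational line in $V$.

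*Step 3: the lines give one parabola.* Along a rational line $v_i=u_in+w_i$ in $V$ we have
$$\mathbf x(n)=\mathbf an^2+\mathbf bn+\mathbf c,\qquad \phi_i^\circ(\mathbf a)=u_i^2.$$
In particular $\mathbf a\neq\mathbf 0$. Suppose that $\mathbf b$ is a multiple of $\mathbf a$. Then $\mathbf x(n)=\mathbf x_0+\mathbf a(n-n_0)^2$ for some $\mathbf x_0$ and $n_0$. Since $\phi_i(\mathbf x(n))$ is the square of a polynomial, each $i$ satisfies $\phi_i(\mathbf x_0)=0$ or $\phi_i^\circ(\mathbf a)=0$. By general position, at most two indices satisfy the first condition and at most one the second. This is a contradiction.

So $\mathbf a$ and $\mathbf b$ are independent, and $\mathbf x(n)$ traces a parabola tangent to the seven lines $\phi_i=0$. Two distinct smooth conics have at most four common tangents. Hence all rational lines of $V$ give the same parabola $\Pi$. Since $Y'$ is not sparse, this parabola exists and $Y'\cap\Pi$ is not sparse.

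*Step 4: coordinates adapted to the parabola.* On $\Pi$ the parameter $n$ is a rational affine function of $\mathbf x$, so at integer points it has bounded denominator. Replacing $n$ by $-n$ if necessary, we have $\mathbf x(n)\in Y'$ for arbitrarily large $n$. So $\mathbf a$ has nonnegative entries, and $\hat\ell(\mathbf x(n))$ has degree two for every valid $\ell$. As $Y'\cap\Pi$ is not sparse, (N1) gives
$$\hat\ell(\mathbf x(n))=(u_\ell n+w_\ell)^2,\qquad u_\ell,w_\ell\in\mathbb Q,\quad u_\ell>0.$$

Take a large $n_1$ with $\mathbf x(n_1)\in Y'$, and substitute $n_1+kn$ for $n$, where $k$ is a sufficiently divisible positive integer. We may then assume that $\mathbf a,\mathbf b,\mathbf c\in\mathbb N^2$. We may also assume, for $\ell\in C$, that $u_\ell$ is a multiple of $\alpha$ and $w_\ell$ is a positive element of $\beta+\alpha\mathbb N$.

Let $U$ be a positive common multiple of the $u_\ell$ with $\ell\in C$. Put $t_\ell=Uw_\ell/u_\ell$ for every valid $\ell$. Write an arbitrary point as $\mathbf x=X\mathbf a+W\mathbf b+\mathbf c$. Then
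$$\hat\ell(\mathbf x)=(u_\ell/U)^2F_{\mathbf x}(t_\ell),\qquad F_{\mathbf x}(t)=t^2+2UWt+U^2X.\tag{4}$$
The point lies on $\Pi$ just when $F_{\mathbf x}$ has a double root. Non-proportional valid forms have different $t_\ell$, so there are infinitely many $t_\ell$.

*Step 5: only finitely many points of $Y'$ lie off the parabola.* Otherwise we can choose finitely many such points whose polynomials have at least nine distinct roots in all. In the product of a uniformly random subset of these polynomials, each root has odd multiplicity with probability $1/2$. Some such product therefore has at least five roots of odd multiplicity. By (4) it takes square values at all the $t_\ell$, contradicting (N3).

Finally, let $T=\{t_\ell\mid\ell\in C\}$ and $M=2U^2$. Every $F\in\mathcal F(T,M)$ equals $F_{\mathbf x}$ for some $X,W\in\mathbb N$, and so for some $\mathbf x\in\mathbb N^2\setminus\Pi$. If $L=L_{\rm sq}$, then (4) shows that $\mathbf x\in Y'$. For general $L$, if $F\in\mathcal F^*(T,M)$, then (4) gives $\sqrt{\hat\ell(\mathbf x)}\in w_\ell+\alpha\mathbb N$ for every $\ell\in C$, and again $\mathbf x\in Y'$. Both claims follow. □

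### 5.5 Slices of higher dimension

**Lemma 9** *Let $|C|\le4$, and let $\Omega$ be an independent slice of dimension three or four. For sufficiently large $H$, the points of $Y\cap\Omega$ whose free coordinates all exceed $H$ form a rigid set.*

*Proof* Identify $\Omega$ with $\mathbb N^e$, and restrict all forms to it. Let $\phi_1,\dots,\phi_4$ list the forms $\hat\ell$ for $\ell\in C$, with repetition if necessary. Let $V$ be the variety of points $\mathbf v$ such that $v_i^2=\phi_i(\mathbf x)$ for some $\mathbf x$ and all $i$. By independence, $\mathbf x=\mathbf x(\mathbf v)$ is a rational affine function of the $v_i^2$. Let $M$ be a common multiple of $\alpha$ and the denominators of this function.

Let $\mathbf y\in Y\cap\Omega$ have large free coordinates, and put $v_i^0=\sqrt{\phi_i(\mathbf y)}>0$. By (3), for integer points $\mathbf v$ of $V$,
$$\mathbf v\equiv\mathbf v^0\ (\mathrm{mod}\ M),\quad\text{all }v_i\ge\beta,\quad \mathbf x(\mathbf v)\ge\mathbf 0\quad\Longrightarrow\quad\mathbf x(\mathbf v)\in Y.\tag{5}$$
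Let $\ell$ be valid. We show that $\hat\ell(\mathbf y)=b\,\phi_i(\mathbf y)$ for some $i$ and some rational $b$ whose denominator is bounded independently of $\mathbf y$ and $\ell$. This proves rigidity.

*Case 1: the $\phi_i$ have a common zero $\mathbf o$.* This always holds if $e=4$. For large $H$, all entries of $\mathbf y-\mathbf o$ are positive. By (5),
$$\mathbf x(\lambda\mathbf v^0)=\mathbf o+\lambda^2(\mathbf y-\mathbf o)\in Y$$
for all positive integers $\lambda\equiv1\pmod M$. So $\hat\ell(\mathbf o)+\lambda^2\hat\ell^\circ(\mathbf y-\mathbf o)$ is a square for all these $\lambda$. By (N1), $\hat\ell(\mathbf o)=0$.

The variety $V$ is the whole space or a cone $\sum c_iv_i^2=0$, and $\mathbf v^0$ is a smooth rational point. The component $X$ through $\mathbf v^0$ is a linear space or an irreducible quadric, so (N4) applies to it. Its function field is generated over $\mathbb Q(\mathbf x)$ by square roots of the $\phi_i$.

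Suppose that $\hat\ell$ is proportional to no $\phi_i$. By unique factorisation, no product $\hat\ell\prod_{i\in I}\phi_i$ is a square in $\mathbb Q(\mathbf x)$. By Kummer theory, $\hat\ell$ is then not a square in $\mathbb Q(X)$. So (N4) gives a rational point $\mathbf v\in X$, close to $\mathbf v^0$ over $\mathbb R$ and at the primes dividing $M$, such that $\hat\ell(\mathbf x(\mathbf v))$ is not a square.

Take a large integer $\lambda\equiv1\pmod M$ that clears the denominators of $\mathbf v$. Then $\mathbf x(\lambda\mathbf v)\in Y$ by (5). But the value of $\hat\ell$ there is the non-square $\lambda^2\hat\ell(\mathbf x(\mathbf v))$, a contradiction. Hence $\hat\ell=b\phi_i$ for some $i$, and the denominator of $b$ divides a linear coefficient of $\phi_i$.

*Case 2: there is no common zero.* Then $e=3$, and there is a relation $\sum c_i\phi_i=1$ in which at least two $c_i$ are nonzero. The $\phi_i$ form a basis of the affine forms. So $\hat\ell=\sum b_i\phi_i$, where the $b_i$ have bounded denominators.

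Consider an index with $c_i\ne0$, say $i=1$. The forms $\phi_2,\phi_3,\phi_4$ have a unique common zero $\mathbf o$, and $\phi_1(\mathbf o)=1/c_1$. Put
$$\mathbf y_\lambda=\mathbf o+\lambda^2(\mathbf y-\mathbf o),\qquad D=(v_1^0)^2-1/c_1.$$
For large $H$, the vector $\mathbf y-\mathbf o$ is positive and $D$ is a positive non-square. We have $\phi_j(\mathbf y_\lambda)=(\lambda v_j^0)^2$ for $j\ne1$, and
$$\phi_1(\mathbf y_\lambda)=D\lambda^2+1/c_1,\qquad \hat\ell(\mathbf y_\lambda)=\hat\ell^\circ(\mathbf y-\mathbf o)\lambda^2+b_1/c_1.\tag{6}$$

Apply (N1) to $\xi^2-D\eta^2=1$, with modulus $M$ times the denominator of $D$. Put $w=\xi v_1^0+\eta D$ and $\lambda=\xi+\eta v_1^0$. Then $w^2=D\lambda^2+1/c_1$, and (5) applies to $(w,\lambda v_2^0,\lambda v_3^0,\lambda v_4^0)$. Thus $\mathbf y_\lambda\in Y$ for infinitely many integers $\lambda$.

If $b_1\ne0$, the two polynomials in (6) must be proportional. Otherwise their product has four simple roots, contrary to (N3). Their ratio is $b_1$, and setting $\lambda=1$ gives $\hat\ell(\mathbf y)=b_1\phi_1(\mathbf y)$, as required.

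It remains to treat the situation where $b_i=0$ whenever $c_i\ne0$. If only one $b_i$ is nonzero, we are done. Otherwise, after renumbering,
$$c_1c_2\ne0,\qquad c_3=c_4=0,\qquad \hat\ell=b_3\phi_3+b_4\phi_4,\qquad b_3b_4\neq0.$$
The coordinates $v_3,v_4$ are now unconstrained on $V$. By (N4), choose a rational pair $(u_3,u_4)$, close to $(v_3^0,v_4^0)$ over $\mathbb R$ and at the primes dividing $M$, such that $b_3u_3^2+b_4u_4^2$ is not a square.

Take a large pair $(w,\lambda)$ as above. Take also an integer $\mu=\lambda+O(1)$, with $\mu\equiv1\pmod M$, that clears the denominators of $u_3$ and $u_4$. For $\mathbf v=(w,\lambda v_2^0,\mu u_3,\mu u_4)$, the vector $(\mathbf x(\mathbf v)-\mathbf o)/\lambda^2$ is close to the positive vector $\mathbf y-\mathbf o$. So $\mathbf x(\mathbf v)\in Y$ by (5). But the value of $\hat\ell$ there is the non-square $\mu^2(b_3u_3^2+b_4u_4^2)$, a contradiction. □

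### 5.6 Main theorems

**Theorem 2** *Let $f\in\mathbb Q[t]$ have degree two, with $f(\mathbb N)\subseteq\mathbb N$, and let $p,s\ge1$. The following are equivalent.*

1. *$p\ge2$ and $s\ge5$.*
2. *$L_f\in\mathbb L(p,q,r,s)$ for some $q$ and $r$.*
3. *For some $q$ and $r$, and some presentation of $L_f$, the learner $\mathcal A(p,q,r,s)$ converges to a grammar for $L_f$.*

*Proof* Lemma 2 shows that 1 implies 2, and the theorem of Clark and Yoshinaka shows that 2 implies 3.

Assume 3. By Lemmas 1 and 6, there are a set $C$ of at most $s$ contexts in at most $p$ variables and an independent slice $\Omega$ such that $C^\dagger\cap\Omega$ is not tame. For this $C$, choose $\Omega$ of least dimension $e$. Lemma 7 gives $e\ge2$, so $p\ge2$.

Suppose that $s\le4$. Then $e\le4$, and Lemmas 8 and 3 exclude $e=2$. So Lemma 9 applies. It writes $C^\dagger\cap\Omega$ as the union of a rigid set and the intersections of $C^\dagger$ with finitely many independent slices of smaller dimension. These are tame by minimality, which is a contradiction. □

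**Theorem 3** *The following are equivalent, by an argument that does not use Theorem 1.*

1. *Büchi's problem has a positive answer.*
2. *The grammar $G_2$ has the $(r,s)$-FCP for some $r$ and $s$.*
3. *For some $q,r,s$, the learner $\mathcal A(2,q,r,s)$ identifies $L_{\rm sq}$ in the limit.*

*Proof* If all Büchi sequences of length $J$ are trivial, then the contexts $x_1+tx_2+t^2$ for $1\le t\le J$ accept exactly the pairs $(n^2,2n)$. So 1 implies 2, and 2 implies 3 as before.

Assume 3. Lemmas 1, 6 and 7 give a set $C$ and a slice $\Omega$ of dimension two such that $C^\dagger\cap\Omega$ is not tame. By Lemma 8 some $\mathcal F(T,M)$ is finite. Lemma 4 now gives 1. □

## 6 Discussion and conclusion

### 6.1 Related work

The closest work in grammatical inference is that of Kanazawa and Yoshinaka (2017, 2023), who compare variants and extensions of the FCP. Those results concern context-free grammars. We know of no earlier lower bound on the number of contexts that holds for all PMCFGs generating a language.

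The use of the forms $x_1+tx_2+t^2$ to define squaring is Büchi's (Lipshitz 1990). Xiao (2024) announced that there are no nontrivial Büchi sequences of length five. Wu (2026) reports gaps in that argument, and we do not use it. Theorem 1 itself builds on an $abc$ inequality and a height bound for curves, which Wu credits to Alpöge, Anonymous and Claude.

Together with Hensley's examples, Theorem 1 shows that five is the least length with finitely many nontrivial Büchi sequences. In our terms, that settles one family of contexts for one grammar. Theorem 2 shows that no other choice of grammar or contexts does better.

Several ingredients of our proof have precedents. For consecutive arguments, the Pell equation in Lemma 3 underlies the recurrence of Vidaux (2011). Congruence properties of long Büchi sequences, as used in Lemma 4, were studied by Browkin (2010). Step 2 of Lemma 8 is a simple instance of the determinant method for points near a curve, as in Heath-Brown (2009).

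### 6.2 A language that no number of contexts can reach

Clark and Yoshinaka (2014, Sect. 5) state that $\{a^nb^m\mid n,m>0,\ n\ne m\}$ lies outside every class $\mathbb L(p,q,r,s)$. In fact this language belongs to $\mathbb L(1,1,1,1)$. It is generated by
$$S\to aSb\mid Aaab\mid abbB,\qquad A\to aA\mid\lambda,\qquad B\to bB\mid\lambda,$$
and the contexts $x_1aab$ and $abbx_1$ accept exactly $a^*$ and $b^*$ respectively. The complement of the squares provides a replacement, although not a context-free one.

**Theorem 4** *The set of non-squares in $\mathbb N$ has a PMCFG with $(p,q,r)=(2,1,2)$, but no grammar for it has a certificate. Hence it lies in no class $\mathbb L(p,q,r,s)$, and no $\mathcal A(p,q,r,s)$ learns it.*

*Proof* Take the axioms $S(2)$, $S(3)$, $A(2,2)$ and $A(3,2)$, and for $j=1,2,3$ the rules
$$A(x_1+x_2+j,\,x_2+2):-A(x_1,x_2);\qquad S(x_1+x_2+j):-A(x_1,x_2).$$
Then $A$ derives the pairs $(m,2n)$ with $n^2<m<(n+1)^2$, and $S$ derives the non-squares.

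Now suppose that some grammar for this language has a certificate. For each rule (1) with $k\ge1$ and each $\ell\in C_{A_0}$, consider the context $\psi=\ell\circ\rho$. By (2), whenever $\psi$ takes a square value, so does some $\ell'(\mathbf x_i)$ with $\ell'\in C_{A_i}$. We regard these $\ell'$ as forms in all the variables of the rule.

We claim that, if $\psi$ takes any square value, then some $\ell'$ equals $c^2\psi$ for a nonzero rational $c$. Let $\psi(\mathbf x^0)=w^2$. For a positive integer vector $\mathbf z$, put $u=\psi^\circ(\mathbf z)$. Then
$$\psi\bigl(\mathbf x^0+(2wn+un^2)\mathbf z\bigr)=(w+un)^2.$$
In particular, we may assume $w>0$. Choose $\mathbf z$ outside the zero sets of those linear forms $w^2(\ell')^\circ-\ell'(\mathbf x^0)\psi^\circ$ that are not identically zero.

By (N1), some $\ell'$ restricts on this sequence of points to the square of a polynomial in $n$. That restriction has the shape $b(w+un)^2+b'$ with $b>0$. So $b'=0$ and $b$ is a square. Thus $\ell'=b\psi$ along the line through $\mathbf x^0$ with direction $\mathbf z$. By the choice of $\mathbf z$, the equality holds everywhere, which proves the claim.

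Choose a prime $\pi$ that is congruent to $1$ modulo all linear coefficients of the finitely many $\psi$. Choose it also larger than every $\ell(\mathbf y)$ for which $A(\mathbf y)$ is an axiom and $\ell\in C_A$. We show by induction on derivations that no $\ell\in C_A$ takes a tuple derived from $A$ to a number $\pi m^2$ with $m\ge1$.

This is clear for axioms. Suppose that some $\psi$ takes derived arguments to $\pi m^2$. Let $g$ be the greatest common divisor of its linear coefficients. Then $\psi$ takes every sufficiently large value congruent to $\pi m^2\equiv m^2$ modulo $g$, and so takes a square value. By the claim, some $\ell'$ takes a child tuple to $\pi(cm)^2$. This is an integer, so $cm$ is an integer, contrary to the induction hypothesis.

Taking $A=S$ shows that the grammar does not generate the non-square $\pi$, a contradiction. □

### 6.3 Conclusion

The squares are within reach of the distributional learner for PMCFGs, but only with five contexts per nonterminal. Extra dimensions, larger rules and more copying cannot replace the fifth context. In particular, $\mathbb L(2,1,5,5)$ is not contained in the union of all the classes $\mathbb L(p,q,r,4)$. Theorem 3 also shows how hard the finite context property can be to verify: for one grammar with three rules, it is Büchi's problem.

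Three questions remain. We do not know whether Theorem 3 has an equally direct proof without the restriction to dimension two. We do not know whether the cubes are learned; the natural grammar leads to Büchi's problem for higher powers, which Pasten (2013) settles under a conjecture of Vojta. Finally, in view of Sect. 6.2, we know of no proof that some context-free language lies outside every class $\mathbb L(p,q,r,s)$.
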